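# SPARSE OPTIMIZATION AT THE RATE OF THE ACTIVE COLUMNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for matrix-free sparse recovery depend on the norm of the measurement matrix, or on its norm over all sparse vectors. We show that, for block-separable regularizers and up to logarithmic factors, only the columns used by the solution matter. Given a bound $L$ on the norm of these columns, but not their locations, a randomized method attains the accelerated rate with Lipschitz constant $L^2$, for every matrix and from every starting point. As a consequence, basis pursuit can be solved with $\widetilde O((L/\mu)\log(1/\epsilon))$ matrix-vector products, where $\mu>0$ is a known lower bound on the minimum conic singular value at the solution. This is optimal up to logarithmic factors. Deterministic methods can need polynomially many products even when $L/\mu$ is constant. The bounds count products only, and assume that certain scalar subproblems are solved exactly.

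**Key words.** basis pursuit, group sparsity, accelerated gradient method, matrix-vector complexity, perspective function, root finding

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C06

## 1. Introduction.

Many sparse recovery problems have the form

$$\underset{x}{\text{minimize}}\quad \kappa(x)\quad\text{subject to}\quad \|Ax-b\|\le\sigma, \tag{P$_\sigma$}$$

where $\kappa$ is a gauge and the $m$-by-$n$ matrix $A$ is available only through products with $A$ and $A^T$. Unmarked norms are Euclidean or spectral, and $m\ge2$. Van den Berg and Friedlander [4] reduce (P$_\sigma$) to a sequence of constrained least-squares problems by root finding on the Pareto curve. They identify these subproblems as the bottleneck and leave open how cheaply they can be solved.

After $t$ steps from a point $c$, an accelerated gradient method [2, 20] is within $O(\|A\|^2\|u-c\|^2/t^2)$ of the objective value at a solution $u$. In sparse problems, $\|A\|$ is typically determined by columns that $u$ does not use. Unit columns force $\|A\|^2\ge n/m$, even if the active columns are orthonormal. Refining the grid in the source-localization problem of [4, §6.1], for example, makes the bound worse although the sources are unchanged.

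Someone who knew the support of $u$ would delete the other columns. We show that the resulting $1/t^2$ bound can be attained, up to logarithms, without that knowledge.

**1.1. Rates restricted to the support.** Partition $x$ into blocks $x_i$, with corresponding column blocks $A_i$. A function is *separable* if it is a sum of functions of the individual blocks. The weighted 1-norm, the sum of norms, and the sign-constrained 1-norm of [4, §§5–7] are separable. A nuclear norm counts as a single block, and we gain nothing within it.

Let $A_u$ consist of the blocks $A_i$ with $u_i\ne0$. We are given numbers $0<L\le M$ with $\|A\|\le M$, and call $u$ *admissible* if $\|A_u\|\le L$. The bound $M$ enters only through logarithms. The notation $\widetilde O$ hides logarithmic factors that the theorems give explicitly.

Our main result, Theorem 4.1, concerns $F(x)=\frac12\|Ax-b\|^2+h(x)$ with $h$ separable and convex. From any starting point $c$, a randomized method uses $\widetilde O(t)$ products and, with high probability, finds $x_t$ such that

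$$F(x_t)-F(u)\le \widetilde O\!\left(\frac{L^2\|u-c\|^2}{t^2}\right)\quad\text{for every admissible }u. \tag{1.1}$$

The other columns may be large, repeated, or correlated with the active ones.

The usual bound for diagonal preconditioning does not imply (1.1), even with the best preconditioner. That bound has $(u-c)^TD(u-c)$ in the numerator, for a diagonal $D\succeq A^TA$. If the columns have unit norm, then $AD^{-1}A^T\preceq I$ gives $\sum_i1/D_{ii}\le m$, and hence $\operatorname{tr}D\ge n^2/m$. When the entries of $u-c$ have equal magnitude, the factor $n/m$ therefore remains.

Because $c$ is arbitrary, the method can be restarted. Suppose that $\kappa$ is separable, that $u$ is admissible and feasible for (P$_\sigma$), and that for a known $\mu>0$,

$$\|A(x-u)\|\ge\mu\|x-u\|\quad\text{whenever}\quad\kappa(x)\le\kappa(u). \tag{1.2}$$

This is the standard condition for stable recovery, and it places every solution of (P$_\sigma$) within $2\sigma/\mu$ of $u$ [5]. Theorem 6.1 recovers $u$ to any accuracy $\epsilon\ge8\sigma/\mu$ with $\widetilde O(L/\mu)$ products per halving of the error.

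Randomization is necessary. Theorem 7.1 gives problems with $L/\mu\le7$ on which any given deterministic method needs $\Omega(n^{1/5})$ products for constant accuracy. This applies to the solvers of [4]. Our method needs only polylogarithmically many products on these problems.

**1.2. Approach.** We relax the unknown support to weights $w_i\in(0,1]$ and make these weights variables of the prox-function. The prox-function is strongly convex with respect to $\|A\,\cdot\|$ wherever $\sum_iw_iA_iA_i^T$ has norm $O(L^2)$. At an admissible $u$, with weights that mark its support, its value is at most $\|u-c\|^2$.

We do not impose the norm condition as a constraint. Instead we put prices on the weights, and random probes raise the prices of blocks that make the norm large. Active blocks may be charged too. A geometric average of intermediate iterates recovers what they pay.

**1.3. Related work.** The closest results are the restart bounds of Roulet, Boumal, and d'Aspremont [24] and Colbrook [6]. They connect stable recovery with linear convergence, at a rate that involves $\|A\|$. Analyses that avoid $\|A\|$ bound the matrix on all sparse or nearly sparse vectors, or use a random model [1, 16, 22]. Kelner et al. [14] allow arbitrary additional rows, provided some subset of the rows satisfies a restricted isometry condition. Local analyses involve only the active columns, but apply after the support has been identified [15].

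On a 1-norm ball of radius $\tau$, recent methods achieve error $O(\|A\|^2\tau^2/t^3)$ [17, 21]. For unit columns, residual error $\epsilon$ is achievable with $\widetilde O((\tau/\epsilon)^{2/3})$ products [13]. These bounds and (1.1) are incomparable: they have a better exponent, but $\tau=\sqrt s\,\|u\|$ for a vector with $s$ equal nonzero entries. Coordinate methods can also avoid $\|A\|$, but need cheap access to individual columns; see, e.g., [9]. Near-optimal diagonal scalings are computed in [12].

Several ingredients are borrowed. The outer iteration is accelerated dual averaging [20, 25]. The prox-function modifies the perspective relaxation of indicator variables [11, 23], using an exponent near one as in [3]. The random probes and their trace potential follow spectral filtering in robust statistics [8, 10]. The deterministic lower bound uses a resisting oracle [19].

**1.4. Outline.** Section 2 constructs the prox-function and section 3 analyzes the probes. Section 4 proves (1.1). Sections 5 and 6 treat (P$_\sigma$) and stable recovery, and section 7 gives lower bounds.

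## 2. The prox-function.

**2.1. Weights.** Define

$$J=\max\{2,\lceil\log_2(M^2/L^2)\rceil\},\qquad \eta=2^{-J},\qquad \gamma=1-1/J.$$

Each block has a weight $w_i\in[\eta,1]$. On this interval $w_i^\gamma\le2w_i$. Let

$$B(w)=L^{-2}\sum_iw_iA_iA_i^T.$$

Applying $B(w)$ to a vector takes two products. We always have $\|B(w)\|\le2^J$, and $\|B(w)\|\le1$ if all weights equal $\eta$.

For admissible $u$, put $w^u_i=1$ if $u_i\ne0$, and $w^u_i=\eta$ otherwise. Then

$$\|B(w^u)\|\le2. \tag{2.1}$$

The prox-function centered at $c$ is

$$\psi(z,w)=\sum_i\left[\frac{\|z_i-w_ic_i\|^2}{w_i^\gamma}+\|c_i\|^2(w_i\ln w_i-w_i+1)\right].$$

It is nonnegative. At $(u,w^u)$, an active block contributes $\|u_i-c_i\|^2$. An inactive block contributes $(\eta^{2-\gamma}+\eta\ln\eta-\eta+1)\|c_i\|^2\le\|c_i\|^2$. Thus

$$\psi(u,w^u)\le\|u-c\|^2. \tag{2.2}$$

**2.2. Strong convexity.** Let $D(z,w;z',w')$ be the Bregman divergence of $\psi$, that is, $\psi(z,w)$ minus its linearization at $(z',w')$.

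LEMMA 2.1. *The function $\psi$ is convex on $\{w>0\}$. For weights in $[\eta,1]$,*

$$\|A(z-z')\|^2\le10JL^2\big(\|B(w)\|+\|B(w')\|\big)\,D(z,w;z',w').$$

*Proof.* Consider one block and omit its index. Put $\zeta=z-wc$, $\zeta'=z'-w'c$, and $s=w/w'$. Expanding the definition shows that the block contributes

$$\frac{\|\zeta-s^\gamma\zeta'\|^2}{w^\gamma}+\frac{\|\zeta'\|^2}{w'^{\,\gamma}}\big(1+\gamma(s-1)-s^\gamma\big)+\|c\|^2\Big(w\ln\frac w{w'}-w+w'\Big) \tag{2.3}$$

to the divergence. All three terms are nonnegative, which proves convexity.

Let $\bar s=\max\{1,s\}$ and $\bar w=\max\{w,w'\}$. We have $\gamma(1-\gamma)\ge1/(2J)$ and $|s^\gamma-1|\le|s-1|\bar s^{\gamma-1}$. Taylor's theorem then gives

$$1+\gamma(s-1)-s^\gamma\ge\frac{(s-1)^2\bar s^{\gamma-2}}{4J}\ge\frac{(s^\gamma-1)^2}{4J\bar s^\gamma}.$$

It also gives $w\ln(w/w')-w+w'\ge(w-w')^2/(2\bar w)$. Since $\bar w^\gamma\le2\bar w$, the quantity (2.3) is at least

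$$\frac{\|\zeta-s^\gamma\zeta'\|^2}{2\bar w}+\frac{\|(s^\gamma-1)\zeta'\|^2}{8J\bar w}+\frac{\|(w-w')c\|^2}{2\bar w}.$$

The three vectors in the numerators sum to $z-z'$. By Cauchy–Schwarz and $4+8J\le10J$, this expression is at least $\|z-z'\|^2/(10J\bar w)$.

Restoring the indices, we have

$$\|A(z-z')\|^2\le L^2\|B(\bar w)\|\sum_i\frac{\|z_i-z_i'\|^2}{\bar w_i}.$$

The result follows from $B(\bar w)\preceq B(w)+B(w')$. ∎

## 3. Pricing by random probes.

**3.1. The model.** Fix $\beta=2^{15}J^2L^2$ and a separable, closed, proper convex function $H$. For prices $v\ge0$, define

$$\Phi(v)=\min_{z,\ \eta\le w_i\le1}\ H(z)+\beta\psi(z,w)+\beta v^Tw. \tag{3.1}$$

The problem separates over the blocks. For fixed $w_i$, the minimizing $z_i$ is unique and is given by a proximal step. What remains is a finite, continuous convex function of the scalar $w_i$, plus $\beta v_iw_i$. Let $w_i(v)$ be its smallest minimizer, and let $z(v)$ be the corresponding $z$.

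The weight $w_i(v)$ depends only on $v_i$. Comparing objective values at two prices shows that it is nonincreasing, and it tends to $\eta$ as $v_i\to\infty$. It is also right-continuous: a limit from the right is a minimizer that does not exceed the smallest one.

**3.2. A single probe.** Let $q=2r+1$ be the smallest odd integer with $q\ge\log_2m$. For $B\succeq0$, write $\|B\|_q=(\operatorname{tr}B^q)^{1/q}$. Then $\|B\|\le\|B\|_q\le2\|B\|$.

A *probe at level* $\rho\ge4$ updates the prices as follows.

1. With $B=B(w(v))$, draw $g\sim\mathcal N(0,I_m)$ and compute $y=B^rg$.
2. Put $p_i=\|A_i^Ty\|^2/L^2$, so that $p^Tw=y^TB(w)y$ for all $w$.
3. Set $v'=v+\theta p$, where $\theta\ge0$ is the smallest number with $p^Tw(v+\theta p)\le\rho\|y\|^2$.

A probe takes $q$ products. If $y=0$, then $\theta=0$. Otherwise $\theta$ exists by right-continuity, because the limit of $p^Tw(v+\theta p)$ as $\theta\to\infty$ is at most $\|y\|^2$.

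LEMMA 3.1. *Let $B'=B(w(v'))$.*

(a) *For every admissible $u$, $\ \Phi(v')-\Phi(v)\ge\frac12\rho\beta(v'-v)^Tw^u$.*

(b) *We have $B'\preceq B$. If $\|B\|_q\ge384\rho$, then $\mathbb E\operatorname{tr}B'^q\le\frac12\operatorname{tr}B^q$.*

*Proof.* (Part a) We may assume $\theta>0$. For $0\le\vartheta<\theta$, evaluate the objective with prices $v$ at the minimizer for prices $v+\vartheta p$. This gives

$$\Phi(v')\ge\Phi(v+\vartheta p)\ge\Phi(v)+\beta\vartheta\,p^Tw(v+\vartheta p)\ge\Phi(v)+\beta\vartheta\rho\|y\|^2.$$

Let $\vartheta\uparrow\theta$, and note that $p^Tw^u\le2\|y\|^2$ by (2.1).

(Part b) Write $w=w(v)$ and $w'=w(v')$. Since $w'\le w$, we have $B'\preceq B$. If $d$ is a unit eigenvector of $B'$ with eigenvalue $\lambda$, Jensen's inequality gives $d^TB^{2r}d\ge(d^TBd)^{2r}\ge\lambda^{2r}$. Hence

$$\operatorname{tr}B'^q\le\operatorname{tr}(B^rB'B^r)=\sum_iw_i'\bar p_i,\qquad \bar p_i:=\|B^rA_i\|_F^2/L^2=\mathbb Ep_i.$$

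Each $p_i$ is a positive semidefinite quadratic form in $g$, so $\mathbb Ee^{-\alpha p_i}\le(1+2\alpha\bar p_i)^{-1/2}$ for $\alpha\ge0$. When $\bar p_i>0$, Markov's inequality with $\alpha=24/\bar p_i$ gives

$$\Pr(p_i<\bar p_i/48)\le\sqrt e/7<1/4.$$

Splitting the sum according to this event,

$$\sum_iw'_i\bar p_i\le48\,p^Tw'+\sum_iw_i\bar p_i\,\mathbf 1\{p_i<\bar p_i/48\}.$$

Now $p^Tw'\le\rho\|y\|^2$, $\ \mathbb E\|y\|^2=\operatorname{tr}B^{q-1}$, and $\sum_iw_i\bar p_i=\operatorname{tr}B^q$. Therefore

$$\mathbb E\operatorname{tr}B'^q\le48\rho\operatorname{tr}B^{q-1}+\tfrac14\operatorname{tr}B^q.$$

By Hölder's inequality, $\operatorname{tr}B^{q-1}\le m^{1/q}\|B\|_q^{q-1}\le2\operatorname{tr}B^q/\|B\|_q$. The hypothesis makes the first term at most $\frac14\operatorname{tr}B^q$. ∎

**3.3. A sweep over the levels.** Put $\pi_0=2^{-J}$ and $\pi_j=2^{j-1-J}$ for $1\le j\le J$. Then

$$\sum_{j=0}^J\pi_j=1,\qquad \pi_0+\dots+\pi_{j-1}=\pi_j\quad(j\ge1). \tag{3.2}$$

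A *sweep* from prices $v^0$ has $J$ stages. Stage $j$ makes $K$ successive probes at level $2/\pi_j$ and ends with prices $v^j$. Write $z^j=z(v^j)$ and $w^j=w(v^j)$ for $0\le j\le J$.

LEMMA 3.2.

(a) *For every admissible $u$,*

$$\Phi(v^J)\ge\sum_{j=0}^J\pi_j\Phi(v^j)+\beta(v^J-v^0)^Tw^u.$$

(b) *With probability at least $1-J2^{q-K}$, we have $\|B(w^j)\|\le768/\pi_j$ for all $j$.*

*Proof.* (Part a) Summation by parts and (3.2) give

$$\Phi(v^J)-\sum_{j=0}^J\pi_j\Phi(v^j)=\sum_{j=1}^J\pi_j\big(\Phi(v^j)-\Phi(v^{j-1})\big).$$

By Lemma 3.1(a), the $j$th term on the right is at least $\beta(v^j-v^{j-1})^Tw^u$.

(Part b) We prove the bound for the larger norm $\|\cdot\|_q$. It holds for $j=0$ because $\|B(w^0)\|_q\le2^{J+1}$.

Suppose it holds for $j-1$, and put $\Lambda=768/\pi_j$. Stage $j$ then starts with $\|B\|_q\le2\Lambda$. Consider $X=\operatorname{tr}B^q\cdot\mathbf 1\{\|B\|_q>\Lambda\}$. By Lemma 3.1(b), each probe multiplies $\mathbb EX$ by at most $1/2$; once $X$ vanishes, monotonicity keeps it zero. Markov's inequality bounds the probability that $\|B\|_q>\Lambda$ after $K$ probes by $2^{q-K}$. Summing over the stages completes the proof. ∎

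## 4. The accelerated method.

We allow a general smooth misfit. Let $F=f+h$, where $f(x)=\ell(Ax)$, the function $\ell$ is convex with 1-Lipschitz gradient, and $h$ is separable, closed, proper, and convex.

---

**Algorithm 1:** *Accelerated dual averaging with priced weights*

**Input:** $A,\ell,h,c,L,M$, iteration count $t$, failure probability $\delta$

1. Set $K\leftarrow q+\lceil\log_2((t+1)J/\delta)\rceil$ and $H_0\leftarrow0$.
2. Sweep from zero prices with $H=H_0$. Set $(v_0,z_0,w_0)\leftarrow(v^J,z^J,w^J)$ and $x_0\leftarrow z_0$.
3. For $k=1,\dots,t$:
   - $\bar x\leftarrow\big((k-1)x_{k-1}+2z_{k-1}\big)/(k+1)$.
   - $H_k\leftarrow H_{k-1}+G_k$, where $G_k(z)=k\big[f(\bar x)+\nabla f(\bar x)^T(z-\bar x)+h(z)\big]$.
   - Sweep from $v_{k-1}$ with $H=H_k$. Set $(v_k,z_k,w_k)\leftarrow(v^J,z^J,w^J)$.
   - $\hat z\leftarrow\sum_{j=0}^J\pi_jz^j$.
   - $x_k\leftarrow\big((k-1)x_{k-1}+2\hat z\big)/(k+1)$.
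4. Return $x_t$.

---

In this section, subscripts on vectors denote iterations.

**4.1. Convergence rate.**

THEOREM 4.1. *Let $F$ be as above, let $\|A\|\le M$, and let $0<L\le M$ and $0<\delta<1$. Algorithm 1 uses*

$$P(t,\delta)=O\big(tJ\,\log m\,\log(mtJ/\delta)\big)$$

*products. For any starting point $c$, with probability at least $1-\delta$,*

$$F(x_t)\le F(u)+\frac{2^{16}J^2L^2\|u-c\|^2}{t^2}$$

*simultaneously for all $u$ with $\|A_u\|\le L$.*

*Proof.* The sweeps take $(t+1)JKq$ products and the gradients take $2t$. With probability at least $1-\delta$, the conclusion of Lemma 3.2(b) holds in every sweep. We work on this event, which does not involve $u$.

Fix an admissible $u$. Let $a_k=k(k+1)/2$, and let $\Phi_k$ denote (3.1) with $H=H_k$. We prove by induction that

$$a_kF(x_k)+\beta v_k^Tw^u\le\Phi_k(v_k), \tag{4.1}$$

where $a_0F(x_0)$ means zero. For $k=0$ this follows from Lemma 3.2(a), since $\Phi_0\ge0$.

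Consider iteration $k\ge1$, and put $D_j=D(z^j,w^j;z_{k-1},w_{k-1})$. The point $(z_{k-1},w_{k-1})$ minimizes the previous model, which is a convex function plus $\beta\psi$. That model is therefore at least $\Phi_{k-1}(v_{k-1})+\beta D_j$ at $(z^j,w^j)$. Since $v^j\ge v_{k-1}$,

$$\Phi_k(v^j)\ge\Phi_{k-1}(v_{k-1})+\beta D_j+G_k(z^j). \tag{4.2}$$

Next, $\|B(w_{k-1})\|\le1536$ and $\pi_j\le1/2$, so

$$\pi_j\big(\|B(w^j)\|+\|B(w_{k-1})\|\big)\le1536.$$

Cauchy–Schwarz and Lemma 2.1 give

$$\begin{aligned}\|A(\hat z-z_{k-1})\|^2&\le(J+1)\sum_j\pi_j^2\|A(z^j-z_{k-1})\|^2\\&\le15360\,J(J+1)L^2\sum_j\pi_jD_j\ \le\ \beta\sum_j\pi_jD_j.\end{aligned} \tag{4.3}$$

We have $x_k-\bar x=(k/a_k)(\hat z-z_{k-1})$ and $k^2/(2a_k)\le1$. Smoothness of $\ell$ thus implies

$$a_kf(x_k)\le a_k\big[f(\bar x)+\nabla f(\bar x)^T(x_k-\bar x)\big]+\|A(\hat z-z_{k-1})\|^2.$$

Substitute $a_kx_k=a_{k-1}x_{k-1}+k\hat z$ and use convexity of $f$ and $h$. Then apply (4.3), (4.2), and Lemma 3.2(a) in turn:

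$$\begin{aligned}a_kF(x_k)-a_{k-1}F(x_{k-1})&\le G_k(\hat z)+\|A(\hat z-z_{k-1})\|^2\\&\le\sum_j\pi_j\big(G_k(z^j)+\beta D_j\big)\\&\le\sum_j\pi_j\Phi_k(v^j)-\Phi_{k-1}(v_{k-1})\\&\le\Phi_k(v_k)-\Phi_{k-1}(v_{k-1})-\beta(v_k-v_{k-1})^Tw^u.\end{aligned}$$

This proves (4.1).

Finally, $H_t(u)\le a_tF(u)$. Evaluating the model at $(u,w^u)$ and using (2.2),

$$\Phi_t(v_t)\le a_tF(u)+\beta\|u-c\|^2+\beta v_t^Tw^u.$$

The price terms cancel in (4.1), and $a_t\ge t^2/2$. ∎

COROLLARY 4.2. *Suppose that $u$ is admissible, $F(u)$ is finite, and $F(x)-F(u)\ge\frac12\mu^2\|x-u\|^2$ for all $x$, where $\mu>0$. With $t=\lceil2^{10}JL/\mu\rceil$, Algorithm 1 gives $\|x_t-u\|\le\frac12\|c-u\|$ with probability at least $1-\delta$.*

The corollary follows by substitution. It covers the elastic net, $h(x)=\lambda\|x\|_1+\frac12\mu^2\|x\|^2$, for every matrix $A$, provided $L$ bounds the norm of the active columns.

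**4.2. Practical aspects.** The function $H_k$ is an affine function plus a multiple of $h$, so the algorithm stores only a constant number of vectors. Besides products, it performs the blockwise scalar minimizations in (3.1) and a monotone scalar search in each probe. These need the proximal maps of the blocks of $h$, but no access to $A$. We assume that they are exact, and do not analyze rounding errors.

If $L$ is unknown, one can run the algorithm for $L=M,M/2,\dots,2^{-d}M$ and keep the output with the smallest objective. One of these runs has $\|A_u\|\le L\le\max\{2\|A_u\|,2^{-d}M\}$.

The constants are large, and we make no claim about practical speed.

## 5. Root finding.

Let $\kappa$ be a separable closed gauge. It may take infinite values or vanish on nonzero vectors, so sign constraints and zero weights are allowed.

The subproblem constraint $\kappa(x)\le\tau$ of [4] couples the blocks. We therefore search along the Pareto curve by its multiplier. This needs a rough bracket $0<\tau_-\le\kappa(u)\le\tau_+$, which enters only through an iterated logarithm.

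THEOREM 5.1. *Let $\kappa$ be a separable closed gauge, and let $\epsilon,R>0$. There is a method that, with probability at least $1-\delta$, has the following property. For every $u$ with*

$$\|A_u\|\le L,\quad\|Au-b\|\le\sigma,\quad\|u-c\|\le R,\quad\tau_-\le\kappa(u)\le\tau_+,$$

*its output satisfies*

$$\kappa(x)\le\kappa(u),\qquad\|Ax-b\|^2\le\sigma^2+\epsilon^2.$$

*It uses at most $N\cdot P(t,\delta/N)$ products, where*

$$t=O\Big(1+\frac{JLR}\epsilon\Big),\qquad N=O\Big(\log\Big(2+\frac\sigma\epsilon\Big)+\log\log\Big(4+\frac{\tau_+\|b\|}{\tau_-\epsilon}\Big)\Big).$$

*Proof.* Put $f(x)=\frac12\|Ax-b\|^2$, $\nu=\sigma^2/2$, and $\Delta=\epsilon^2/6$. The residual requirement is $f(x)\le\nu+3\Delta$. If $x=0$ meets it, return zero. Otherwise let $\omega=\Delta/f(0)<1$.

For $\lambda>0$, let $x_\lambda$ be the output of Algorithm 1 with $h=\lambda\kappa$, $t=\lceil2^8JLR/\sqrt\Delta\rceil$, and failure probability $\delta/N$. We make at most $N$ calls. With probability at least $1-\delta$, they all satisfy

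$$f(x_\lambda)+\lambda\kappa(x_\lambda)\le\nu+\Delta+\lambda\kappa(u) \tag{5.1}$$

for every $u$ in the statement.

Start with $\lambda_1=\Delta/\tau_+$ and $\lambda_2=f(0)/(\omega\tau_-)$. By (5.1), $f(x_{\lambda_1})\le\nu+2\Delta$.

Suppose first that also $f(x_{\lambda_2})\le\nu+2\Delta$. Then (5.1) gives $\kappa(x_{\lambda_2})\le(1+\omega)\kappa(u)$. Return $x=(1-\omega)x_{\lambda_2}$. Homogeneity gives $\kappa(x)\le\kappa(u)$, and convexity gives $f(x)\le\nu+3\Delta$.

Otherwise bisect on $\ln\lambda$, maintaining $f(x_{\lambda_1})\le\nu+2\Delta<f(x_{\lambda_2})$, until

$$\lambda_2/\lambda_1\le1+\Delta/(\nu+\Delta).$$

The initial ratio is $\tau_+/(\omega^2\tau_-)$, which gives the bound on $N$.

Put $d_j=f(x_{\lambda_j})-\nu-\Delta$, and choose $\theta\in[0,1]$ with $(1-\theta)d_1+\theta d_2=\Delta$. Return $x=(1-\theta)x_{\lambda_1}+\theta x_{\lambda_2}$. Then $f(x)\le\nu+2\Delta$. By (5.1) and $d_1\ge-(\nu+\Delta)$,

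$$\lambda_2\big(\kappa(x)-\kappa(u)\big)\le-\Delta-(1-\theta)d_1\Big(\frac{\lambda_2}{\lambda_1}-1\Big)\le0.\qquad∎$$

For the 1-norm, the sum of norms, and their sign-constrained versions, one can take $\tau_-=(\|b\|-\sigma)/L$ and $\tau_+=\sqrt n(\|c\|+R)$. If $\|b\|\le\sigma$, zero is already optimal.

**5.1. Application – source localization.** Consider a uniform linear array with $m$ sensors and an arbitrary grid of $n$ spatial frequencies $\xi$. The normalized columns are $m^{-1/2}(e^{2\pi\imath l\xi})_{l=0}^{m-1}$. Treat the snapshots belonging to one frequency as one real block, and let $\kappa$ be the sum of norms.

Suppose that the data are fitted to within $\sigma$ by a vector $u$ on the grid, with $\|u\|\le R$, whose active frequencies are separated by at least $1/m$ modulo one. The large sieve inequality [18] gives $\|A_u\|^2\le2$, and we may take $M=\sqrt n$. Theorem 5.1 then finds $x$ with $\kappa(x)\le\kappa(u)$ and misfit at most $\sigma+\epsilon$, using $\widetilde O(1+R/\epsilon)$ applications of the array operator and its adjoint. For fixed $R/\epsilon$, the count has no polynomial dependence on the grid size or on the number of sources.

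## 6. Stable recovery.

The output of Theorem 5.1 satisfies $\kappa(x)\le\kappa(u)$ exactly, so condition (1.2) applies to it.

THEOREM 6.1. *Let $\kappa$ be a separable closed gauge. Suppose that $u$ satisfies (1.2) and*

$$\|A_u\|\le L,\quad\|Au-b\|\le\sigma,\quad\|u\|\le R,\quad0<\tau_-\le\kappa(u)\le\tau_+,$$

*where $\mu$, $M$, and these bounds are known. Let $0<\epsilon<R$ and $\epsilon\ge8\sigma/\mu$, and put $N_0=\lceil\log_2(R/\epsilon)\rceil$. With probability at least $1-\delta$, a point within $\epsilon$ of $u$ can be found with*

$$N_0N\cdot P\Big(t,\frac\delta{N_0N}\Big)=\widetilde O\Big(\frac L\mu\log\frac{2R}\epsilon\Big)$$

*products, where $t=O(JL/\mu)$ and $N=O\big(\log\log(4+\tau_+LR/(\tau_-\mu\epsilon))\big)$.*

*Proof.* Taking $x=0$ in (1.2) shows that $\mu\le L$. Hence $\|b\|\le LR+\sigma\le2LR$.

Start at $c=0$. At stage $k=0,\dots,N_0-1$, suppose that $\|c-u\|\le R_k:=2^{-k}R$. Apply Theorem 5.1 with radius $R_k$, tolerance $\epsilon_k=\mu R_k/4$, and failure probability $\delta/N_0$. Because $R_k>\epsilon$, we have $2\sigma\le\epsilon_k$. The output satisfies

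$$\mu\|x-u\|\le\|Ax-b\|+\|Au-b\|\le2\sigma+\epsilon_k\le\mu R_k/2.$$

It can therefore serve as the next center. The bounds on $t$ and $N$ follow from $R_k/\epsilon_k=4/\mu$, $\ \sigma/\epsilon_k\le1/2$, and $\epsilon_k\ge\mu\epsilon/4$. ∎

For $\sigma=0$, the vector $u$ is the unique solution of (P$_0$), and every $\epsilon\in(0,R)$ is allowed.

## 7. Lower bounds.

**7.1. Dependence on the condition number.** A nonsingular linear system is a basis pursuit problem with $L=M=\|A\|$ and $\mu=1/\|A^{-1}\|$. Dereziński, Epperly, and Meyer [7, Theorem 2.8] show the following, for an absolute constant $C$ and $n\ge C\chi^{13}$. A randomized method that reaches relative residual $1/n$ with probability $5/6$, on all $n$-by-$n$ systems of condition number at most $\chi$, needs $\Omega(\chi\log n)$ products.

Theorem 6.1 reaches this residual with $R=\|b\|/\mu$ and $\epsilon=\|b\|/(nL)$. Its factor $L/\mu$ is thus optimal up to logarithms. The exponent 2 in (1.1) is also optimal, since restarting a method with a larger exponent would contradict the same bound.

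**7.2. Deterministic methods.**

THEOREM 7.1. *Let $T\ge1$ be an integer, $n=72T^5$, $m=2n$, and $b=e_1$. For every deterministic method that makes at most $T$ products, there are a matrix $A$ and a unit vector $u$ with $Au=b$ such that:*

(a) *the columns of $A_u$ are orthonormal, and all columns of $A$ have norm at most 3;*

(b) *$\|Ax\|\ge\|x\|/7$ for all $x$;*

(c) *the output of the method is at distance at least $1/\sqrt2$ from $u$.*

*Proof.* We construct $A$ as the method runs.

*Sparse interpolation.* Let $V_0=\{0\}$. At the $k$th product with $A$, choose a unit vector $d_k\perp V_{k-1}$ such that $V_k=V_{k-1}+\operatorname{span}(d_k)$ contains the query. If there are fewer than $T$ such products, add arbitrary queries at the end. Let $\Pi_k$ be the orthogonal projector onto $V_k$.

Call coordinate $i$ *heavy at time $k$* if $\|\Pi_ke_i\|>1/(4T^2)$. A heavy coordinate stays heavy. Since $\operatorname{tr}\Pi_T=T$, at most $16T^5$ coordinates ever become heavy.

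Consider the diagonal matrices $X$ with entries in $[0,4T]$ that equal 1 on the coordinates heavy at time $k$ and satisfy

$$\Pi_kX\Pi_k=\Pi_k,\qquad\operatorname{tr}X=n.$$

They form a polytope containing $I$. Let $X_k$ be a vertex, and put $X_0=0$. Among the entries that are not heavy, at most $k^2+1$ lie strictly between their bounds, and at most $n/(4T)$ equal $4T$. The union of the supports of $X_1,\dots,X_T$ therefore has size at most

$$16T^5+T(T^2+1)+n/4\le n/2.$$

*The matrix.* Define

$$E_k=d_kd_k^TX_k+\sqrt T\,\Pi_{k-1}(X_k-X_{k-1}).$$

This map has range in $V_k$ and vanishes on $V_{k-1}$. Its two summands have orthogonal ranges.

After the method stops, choose a set $S$ of $n/4$ coordinates outside the supports of all $X_k$. Put

$$a=2n^{-1/2}\mathbf 1,\qquad u=2n^{-1/2}\mathbf 1_S,\qquad E_{T+1}=(I-uu^T)(I-\Pi_TX_T).$$

The map $E_{T+1}$ vanishes on $V_T$. Set $V_{T+1}=\mathbb R^n$ and

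$$A=ba^T+\sum_{k=1}^{T+1}Q_kE_k.$$

Here $Q_k:V_k\to\mathbb R^m$ is an isometry, chosen when $E_k$ is defined. Its range is orthogonal to $b$, to the earlier ranges, and to all vectors so far multiplied by $A^T$. There is room for this because $m\ge n+T^2+T+1$.

Terms defined later contribute nothing to earlier products. Every answer is thus determined when it is requested, and no answer depends on $S$.

(Part c) There are two disjoint choices of $S$. They give the same output and orthogonal unit vectors $u$, so (c) holds for one of them.

(Part a) If $x$ is supported on $S$, then all $X_kx$ vanish and $a^Tx=u^Tx$. Hence $Au=b$ and

$$\|Ax\|^2=(u^Tx)^2+\|(I-uu^T)x\|^2=\|x\|^2.$$

For a general column $i$, the contributions to $\|Ae_i\|^2$ are bounded as follows.

- The term $ba^T$ contributes $4/n\le1$.
- The first summands of $E_1,\dots,E_T$ contribute at most $(4T)^2/(4T^2)^2\le1$ before $i$ becomes heavy, and at most 1 from then on.
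- The second summand of $E_k$ vanishes on $e_i$ if $i$ is heavy at time $k-1$. In total these summands contribute at most $T^2(4T)^2/(4T^2)^2=1$.
- Since $\|\Pi_TX_Te_i\|\le1$, the map $E_{T+1}$ contributes at most 4.

The sum is at most 8.

(Part b) Telescoping gives

$$\Pi_TX_T=\sum_{k=1}^Td_kd_k^TX_k+\sum_{k=1}^T\Pi_{k-1}(X_k-X_{k-1}).$$

Orthogonality of the $d_k$ and Cauchy–Schwarz yield $\|\Pi_TX_Tx\|^2\le2\sum_{k\le T}\|E_kx\|^2$.

For some scalar $\alpha$, we have $x-\alpha u=\Pi_TX_Tx+E_{T+1}x$, and so $\|x-\alpha u\|\le\sqrt3\|Ax\|$. Since $a^Tu=1$ and $\|a\|=2$,

$$|\alpha|\le|a^Tx|+2\|x-\alpha u\|\le(1+2\sqrt3)\|Ax\|.$$

Thus $\|x\|\le(1+3\sqrt3)\|Ax\|\le7\|Ax\|$. ∎

These problems satisfy the hypotheses of Theorem 6.1 for the 1-norm, with $\sigma=0$, $L=R=1$, $\mu=1/7$, $M=3\sqrt n$, and $\tau_\pm=\sqrt n/2$. Accuracy $1/2$ therefore takes polylogarithmically many products with randomization, and $\Omega(n^{1/5})$ products without it.

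## 8. Future work.

Separability ensures that raising the price of one block cannot increase the weight of another, and Lemma 3.1(b) depends on this. The proof therefore does not cover general nonseparable gauges. In particular, we do not know whether, for the nuclear norm, $\|A_u\|$ can be replaced by the norm of $A$ on the tangent space at a low-rank solution. It also remains to determine how many of the logarithmic factors are necessary, and whether a version with few probes is competitive in practice.

## References.

[1] A. Agarwal, S. Negahban, and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*, Ann. Statist., 40 (2012).

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009).

[3] A. Ben-Tal, T. Margalit, and A. Nemirovski, *The ordered subsets mirror descent optimization method with applications to tomography*, SIAM J. Optim., 12 (2001).

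[4] E. van den Berg and M. P. Friedlander, *Sparse optimization with least-squares constraints*, Tech. Rep. TR-2010-02, University of British Columbia, 2010.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).

[6] M. J. Colbrook, *WARPd: A linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions*, SIAM J. Imaging Sci., 15 (2022).

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] I. Diakonikolas, D. M. Kane, D. Kongsgaard, J. Li, and K. Tian, *Clustering mixture models in almost-linear time via list-decodable mean estimation*, in Proc. STOC, 2022.

[9] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, *A fast scale-invariant algorithm for non-negative least squares with non-negative data*, arXiv:2203.03808, 2022.

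[10] Y. Dong, S. B. Hopkins, and J. Li, *Quantum entropy scoring for fast robust mean estimation and improved outlier detection*, in Proc. NeurIPS, 2019.

[11] A. Frangioni and C. Gentile, *Perspective cuts for a class of convex 0–1 mixed integer programs*, Math. Program., 106 (2006).

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265, 2023.

[13] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, preprint, 2026.

[14] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, *Semi-random sparse recovery in nearly-linear time*, in Proc. COLT, 2023.

[15] J. Liang, J. Fadili, and G. Peyré, *Activity identification and local linear convergence of forward–backward-type methods*, SIAM J. Optim., 27 (2017).

[16] Q. Lin and L. Xiao, *An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization*, Comput. Optim. Appl., 60 (2015).

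[17] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910, 2026.

[18] H. L. Montgomery and R. C. Vaughan, *The large sieve*, Mathematika, 20 (1973).

[19] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[20] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005).

[21] Y. Ouyang, *An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball*, arXiv:2609.10314, 2026.

[22] S. Oymak, B. Recht, and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, arXiv:1507.04793, 2015.

[23] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, *Sparse learning via Boolean relaxations*, Math. Program., 151 (2015).

[24] V. Roulet, N. Boumal, and A. d'Aspremont, *Computational complexity versus statistical performance on sparse recovery problems*, Inf. Inference, 9 (2020).

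[25] P. Tseng, *On accelerated proximal gradient methods for convex-concave optimization*, manuscript, 2008.
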